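# The critical exponent of Sobolev kernels: application to total-order HSIC-ANOVA indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** HSIC-ANOVA sensitivity indices are computed with tensor products of unanchored Sobolev kernels, and their first-order and total-order versions are often found to be close. This paper asks how far apart they can be when the number of inputs is arbitrary. The answer depends on the number $q=1+1/\lambda$, where $\lambda$ is the largest Mercer eigenvalue of the centered kernel. One has $q=1+\pi^2$ for the order $r=1$, and $12.6<q\le 13$ for $2\le r\le\infty$. It is first proved that the tensor product RKHS embeds in $\mathrm L^s$ with a dimension-free constant if and only if $s\le q$, and that the worst-case tail of its unit ball has exact order $t^{-q}(\log t)^{-1/2}$. This is then applied to simulators with independent uniform inputs, values in $[0,1]$, and a Sobolev, linear or Gaussian output kernel. If the simulator is monotone in an input whose HSIC with the output is $h>0$, the ratio of the total-order index to the first-order index is at most of order $(h\log(1/h))^{-1/q}$ in every dimension. This order is attained as $h\to0$.

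**Résumé.** Ce papier compare, en dimension quelconque, les indices HSIC-ANOVA totaux et ceux du premier ordre. Soit $q=1+1/\lambda$, où $\lambda$ est la plus grande valeur propre du noyau de Sobolev centré. On montre que le RKHS tensorisé s'injecte dans $\mathrm L^s$ uniformément en la dimension si et seulement si $s\le q$. Considérons ensuite des entrées uniformes indépendantes, une sortie dans $[0,1]$ et un noyau de sortie de Sobolev, linéaire ou gaussien. Si le simulateur est monotone en une entrée de HSIC $h$, le rapport des deux indices est au plus d'ordre $(h\log(1/h))^{-1/q}$, et cet ordre est optimal quand $h\to0$.

**2020 Mathematics Subject Classification.** 46E22, 46E35, 60E15, 62H20.

**Keywords and phrases:** Sensitivity analysis, Hilbert-Schmidt independence criterion, Sobolev kernels, hypercontractivity, monotone simulators.

## 1. Introduction

### 1.1. Kernel-based sensitivity analysis

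The HSIC-ANOVA decomposition of Da Veiga [5] shares the dependence between the inputs and the output of a simulator among all subsets of inputs. Each input receives a first-order index $S_i$ and a total-order index $T_i$, with $0\le S_i\le T_i\le1$. Versions for correlated inputs are proposed in [10]. The standard implementation relies on the unanchored Sobolev kernels, whose feature maps were studied by Sarazin, Marrel, Da Veiga and Chabridon [15] for every finite order $r$ and for $r=\infty$.

The conclusion of [15] observes that $S_i$ and $T_i$ nearly coincide in the experiments of [5]. For Sobol' indices, the corresponding gap can be very large, even for monotone simulators. We are not aware of any earlier upper bound on $T_i/S_i$ that holds in all dimensions.

### 1.2. Hypercontractivity and noise stability

Our starting point is that a Sobolev kernel is also a probability density with uniform marginals. An HSIC-ANOVA term can therefore be read as a covariance between two runs of the simulator at correlated inputs. Such quantities are known as *noise stabilities*.

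On the discrete cube and in Gaussian space, they are controlled by the hypercontractive inequalities of Bonami [3] and Nelson [14]. Applying these inequalities to the increments of a function goes back to Kahn, Kalai and Linial [8], and was developed in [2, 7]. In Gaussian space, Borell's theorem [4] improves the resulting bound for small sets by a logarithmic factor. Its transfers to product spaces in [6, 13] carry additive errors, which are controlled by the influences of the coordinates. The bounds of [9] and [16] are sharp up to factors polynomial in the dimension, and at the exponential scale, respectively. Here we need a bound with a constant multiplicative error.

### 1.3. Dimension-free behavior of Sobolev kernels

Three questions are addressed.

(Q1) Which $\mathrm L^s$-norms does the tensor product RKHS control uniformly in the dimension?

(Q2) How large can the noise stability of a rare event be?

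(Q3) For a monotone simulator, how large can $T_i/S_i$ be?

All three answers involve the same exponent $q$. For $r=1$, the answer to (Q1) can be deduced from the Lieb–Beckner inequality [1, 11]. For $r\ge2$, no closed form is available for the leading eigenpair, and we give a direct argument that does not need one. For (Q2), we follow the induction scheme of [6, 12], with a new function for which the induction step has no error term.

### 1.4. Organization of the paper

- Section 2 collects elementary properties of Sobolev kernels.
- Section 3 answers (Q1).
- Section 4 answers (Q2), up to constant factors.
- Section 5 answers (Q3), up to constant factors. Theorem 5.1 is the main result.

Section 6 concludes. The two long proofs are given in Appendix A.

## 2. Basic reminders on Sobolev kernels

### 2.1. Definitions and notations

Let $B_j$ be the Bernoulli polynomials and $\widetilde B_j=B_j/j!$. The unanchored Sobolev kernel of order $r\ge1$ on $[0,1]$ is
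$$K^r(x,x')=1+k^r(x,x')=\sum_{j=0}^r\widetilde B_j(x)\widetilde B_j(x')+(-1)^{r+1}\widetilde B_{2r}(|x-x'|).$$
Its RKHS $\mathcal H^r$ has squared norm $\sum_{j<r}(\int f^{(j)})^2+\int (f^{(r)})^2$. The following facts can be found in [15].

- One has $\int k^r(x,x')\,\mathrm dx'=0$, and the last term in $K^r$ is positive definite.
- The kernels $K^r$ converge uniformly to $K^\infty=\sum_{j\ge0}\widetilde B_j\otimes\widetilde B_j$.
- The nonzero eigenvalues of $k^1$ are $(j\pi)^{-2}$ for $j\ge1$, with eigenfunctions $\sqrt2\cos(j\pi x)$.

From now on, $r\in\{1,2,\dots,\infty\}$ is fixed and usually omitted. Let $T$ be the integral operator of $K$, and let $\lambda$ be the largest eigenvalue of $k$. Define the conjugate exponents
$$\boxed{p=1+\lambda,\qquad q=1+1/\lambda.}$$
Let $\mathcal H_d$ be the RKHS of $K_d=K^{\otimes d}$, and put
$$\mathcal E_d(u,v)=\iint K_d(x,x')\,u(x)\,v(x')\,\mathrm dx\,\mathrm dx'.$$
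The reproducing property gives
$$\textstyle\int fu\le\|f\|_{\mathcal H_d}\,\mathcal E_d(u,u)^{1/2}.\tag{2.1}$$
The words *even* and *odd* refer to the reflection $x\mapsto1-x$. We write $k\preceq k'$ when $k'-k$ is positive definite. Positive constants $c$ and $C$ may depend on the kernels, but never on $d$.

### 2.2. Elementary properties

**Lemma 2.1.** *The following statements hold.*

*(a) One has $|k|\le1/3$. Hence $K$ is a probability density with uniform marginals and values in $[2/3,4/3]$. Moreover, $K(1-x,1-x')=K(x,x')$.*

*(b) Let $\epsilon_s(x)=s-\mathbf 1_{x\le s}$. There is a probability measure $\pi$ on $[0,1]^2$, with bounded density if $r\ge2$, such that*
$$k(x,x')=\iint\epsilon_s(x)\,\epsilon_{s'}(x')\,\pi(\mathrm ds,\mathrm ds').$$

*(c) One has $\lambda=1/\pi^2$ if $r=1$, and $1/12\le\lambda\le31/360$ if $r\ge2$. This eigenvalue is simple, and the other eigenvalues of $k$ are at most $\lambda/4$. Its $\mathrm L^2$-normalized eigenfunction $\phi$ is odd and can be chosen nondecreasing.*

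*(d) Let $o\in\mathcal H$ be odd, let $e\in\mathcal H$ be even with zero mean, and put $z=|2x-1|$. Then*
$$\begin{aligned}o(x)^2&\le\tfrac z4\|o\|_{\mathcal H}^2,& e(x)^2&\le\tfrac1{12}\|e\|_{\mathcal H}^2&&\text{if } r=1,\\ o(x)^2&\le\tfrac{13}{48}z^2\|o\|_{\mathcal H}^2,& e(x)^2&\le\tfrac1{120}\|e\|_{\mathcal H}^2&&\text{if } r\ge2.\end{aligned}$$

*Proof.* The Poincaré–Wirtinger inequality gives $\|f\|_{\mathcal H^r}\le\|f\|_{\mathcal H^{r+1}}$, so that $k^\infty\preceq k^{r+1}\preceq k^r$. Since $k^1(x,x)=x^2-x+1/3$, the bound in (a) follows. The symmetry comes from that of the Bernoulli polynomials.

For (b), use the identity
$$f(x)-\textstyle\int f=\int\epsilon_s(x)f'(s)\,\mathrm ds.\tag{2.2}$$
Differentiation maps the zero-mean part of $\mathcal H^r$ isometrically onto $\mathcal H^{r-1}$, where $\mathcal H^0=\mathrm L^2$. Hence $\pi$ is the uniform law on the diagonal if $r=1$, and has density $K^{r-1}$ otherwise. The case $r=\infty$ follows by taking limits.

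Statement (c) is clear for $r=1$. For $r\ge2$, one has $B_1\otimes B_1\preceq k\preceq k^2$, and the trace of $k^2$ is $\frac1{12}+\frac1{360}$. This gives the bounds on $\lambda$, and shows that the remaining eigenvalues sum to at most $1/360$. As the Rayleigh quotient of $B_1$ is at least $1/12$, one has $\langle B_1,\phi\rangle\neq0$. Thus $\phi$ is proportional to $\lim_n\lambda^{-n}T^nB_1$. By (a) and (b), $T$ preserves the odd nondecreasing functions.

For (d), the reproducing property gives the constants $\frac12[k(x,x)\mp k(x,1-x)]$. For $k^1$, they equal $z/4$ and $\frac1{12}-\frac{z(1-z)}4$. For $k^2$, they equal
$$\frac{z^2}4+\frac{z^2(1-z)^2}{48}\qquad\text{and}\qquad\frac{B_2(x)^2}4+\frac1{720}-\frac{z^2(1-z)^2}{48}.$$
Finally, $|B_2|\le1/6$ and $k^r\preceq k^2$ for $r\ge2$. $\square$

In particular, $q=1+\pi^2$ if $r=1$, and $12.6<q\le13$ if $r\ge2$.

## 3. Identification of the critical exponent

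This section answers (Q1). The key step is a one-dimensional inequality, whose remainder term will be needed in Section 4.

**Proposition 3.1.** *Let $f=1+\beta\phi+h\in\mathcal H$, where $h$ is orthogonal to $1$ and $\phi$. If $\|f-1\|_{\mathcal H}\le1$, then*
$$\|f\|_{\mathcal H}^2-\|f\|_q^2\ge c\,\big(\beta^4+\|h\|_{\mathcal H}^2\big).$$

The proof is given in Appendix A.1.

To change dimension, consider a function $J\ge0$ such that
$$\iint K_d(x,x')\,J\big(a(x),b(x')\big)\,\mathrm dx\,\mathrm dx'\le J\Big(\int a,\int b\Big)\tag{3.1}$$
holds for $d=1$ and all bounded $a,b$ with values in a given interval. Since $K\ge0$, integrating one pair of coordinates at a time shows that (3.1) then holds for every $d$.

**Theorem 3.2.** *For all $d\ge1$, all $f\in\mathcal H_d$ and all bounded $u,v$,*
$$\|f\|_q\le\|f\|_{\mathcal H_d}\qquad\text{and}\qquad\mathcal E_d(u,v)\le\|u\|_p\|v\|_p.\tag{3.2}$$
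*If $s>q$, the norm of the embedding $\mathcal H_d\to\mathrm L^s([0,1]^d)$ grows exponentially with $d$.*

*Proof.* Let $u$ be a bounded probability density on $[0,1]$, and put $f=Tu$. Then $\int f=1$ and $\|f-1\|_{\mathcal H}^2\le1/3$. Proposition 3.1 gives
$$\mathcal E_1(u,u)=\|f\|_{\mathcal H}^2=\textstyle\int fu\le\|f\|_q\|u\|_p\le\|f\|_{\mathcal H}\|u\|_p.$$
By homogeneity and the Cauchy–Schwarz inequality, (3.1) holds for $d=1$ with $J(s,s')=(ss')^{1/p}$ on $[0,\infty)^2$. It therefore holds for every $d$. Since $K_d\ge0$, this proves the second inequality in (3.2). The first follows from (2.1) by duality.

If $s>q$ and $\beta\ne0$ is small, then
$$\|1+\beta\phi\|_s^2=1+(s-1)\beta^2+o(\beta^2)>1+\beta^2/\lambda=\|1+\beta\phi\|_{\mathcal H}^2.$$
Tensor powers of this function give the last statement. $\square$

## 4. Behavior at the critical exponent

For functions with values in $[0,1]$, Theorem 3.2 gives $\mathcal E_d(u,v)\le(\int u\int v)^{1/p}$. This section identifies the logarithmic factor missing from that bound. Put
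$$\Lambda(h)=h^{1/p}\,\big(2+\log(1/h)\big)^{-1/q}\quad(0<h\le1),\qquad\Lambda(0)=0.$$
This function is increasing and concave. Indeed, with $\ell=2+\log(1/h)\ge2$ and $\alpha=h\Lambda'/\Lambda=\frac1p+\frac1{q\ell}\ge\frac12$, one has $qh^2\Lambda''/\Lambda=\ell^{-2}-\alpha(1-1/\ell)\le0$.

**Proposition 4.1.** *There is a function $J\ge0$ on $[0,1]^2$, with $J(1,1)>0$ and $J(s,s')\le C\Lambda(ss')$, which satisfies (3.1) for all $a,b$ with values in $[0,1]$.*

The proof is given in Appendix A.2.

**Theorem 4.2.** *For all $d$ and all measurable $u,v:[0,1]^d\to[0,1]$,*
$$\mathcal E_d(u,v)\le C\,\Lambda\Big(\int u\int v\Big).\tag{4.1}$$
*Conversely, for $0<m\le1/10$, there are increasing sets $A_d\subset[0,1]^d$ such that*
$$|A_d|\to m\qquad\text{and}\qquad\lim_{d\to\infty}\mathcal E_d(\mathbf 1_{A_d},\mathbf 1_{A_d})\ge c\,\Lambda(m^2).$$

*Proof.* For indicator functions, (3.1) gives $J(1,1)\,\mathcal E_d(\mathbf 1_A,\mathbf 1_B)\le C\Lambda(|A||B|)$. In general, write $u=\int_0^1\mathbf 1_{u>t}\,\mathrm dt$, do the same for $v$, and apply Jensen's inequality to $\Lambda$.

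For the converse, let $(G,G')$ be a standard Gaussian pair with correlation $\lambda$. Choose $\theta\ge1$ with $\mathbb P(G>\theta)=m$, and put $A_d=\{\sum_j\phi(x_j)>\theta\sqrt d\}$. Under the density $K_d$, the pairs $(\phi(x_j),\phi(x_j'))$ are i.i.d., standardized, and have correlation $\lambda$. The central limit theorem gives $|A_d|\to m$ and
$$\mathcal E_d(\mathbf 1_{A_d},\mathbf 1_{A_d})\to\mathbb P(G>\theta,G'>\theta)\ge c\,\theta^{-2}e^{-\theta^2/p}.$$
The last bound comes from integrating the Gaussian density over $[\theta,\theta+1/\theta]^2$. Since $m\asymp\theta^{-1}e^{-\theta^2/2}$, its right-hand side is comparable to $\Lambda(m^2)$. $\square$

**Corollary 4.3.** *For $t\ge2$,*
$$\sup_{d\ge1}\ \sup_{\|f\|_{\mathcal H_d}\le1}\big|\{|f|>t\}\big|\asymp\frac1{t^q\sqrt{\log t}}.$$

*Proof.* Suppose that $m=|\{f>t\}|>0$. By (2.1) and (4.1), $tm\le C\Lambda(m^2)^{1/2}$, so $m\le Ct^{-q}(\log(1/m))^{-1/2}$. Theorem 3.2 also gives $m\le t^{-q}$. Applying both bounds to $\pm f$ proves the upper estimate.

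Now normalize $\prod_j(1+\sigma\phi(x_j)/\sqrt d)$ in $\mathcal H_d$. It converges in law to $\exp(\sigma G-q\sigma^2/2)$. For $\sigma^2=(2/q)\log t$, this limit exceeds $t$ with probability $\mathbb P(G>\sqrt{2q\log t})$, which has the stated order. $\square$

## 5. Application to HSIC-ANOVA indices

Section 5.1 rewrites the indices in terms of $\mathcal E_d$. Section 5.2 answers (Q3), and Section 5.3 gives two complements.

### 5.1. Indices as noise stabilities

Let $\boldsymbol X$ be uniform on $[0,1]^d$, and let $Y=g(\boldsymbol X)$ with $g$ measurable and valued in $[0,1]$. Each input is equipped with $K$. The output kernel $K_Y$ is one of the following:

- a Sobolev kernel of any order, not necessarily $r$;
- the linear kernel $B_1\otimes B_1$;
- a Gaussian kernel with fixed bandwidth.

The simulator is *monotone in $x_i$* if it is nondecreasing in $x_i$ for all values of the other inputs, or nonincreasing for all of them. Put
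$$H_i=\mathrm{HSIC}(X_i,Y),\qquad H_i^{\rm tot}=\mathrm{HSIC}(\boldsymbol X,Y)-\mathrm{HSIC}(\boldsymbol X_{-i},Y).$$
The indices $S_i$ and $T_i$ are these quantities divided by $\mathrm{HSIC}(\boldsymbol X,Y)$. Since $\int K(x,x')\,\mathrm dx'=1$, the usual formula for the HSIC reduces to
$$\mathrm{HSIC}(\boldsymbol X_{\boldsymbol u},Y)=\iint\Big(\prod_{j\in\boldsymbol u}K(x_j,x_j')-1\Big)K_Y\big(g(x),g(x')\big)\,\mathrm dx\,\mathrm dx'.\tag{5.1}$$

Up to functions of one variable, which do not contribute to (5.1),
$$K_Y(y,y')=\iint\epsilon_t(y)\,\epsilon_{t'}(y')\,\pi_Y(\mathrm dt,\mathrm dt').$$
For a Sobolev kernel, $\pi_Y$ is the probability measure of Lemma 2.1(b). For a smooth kernel, (2.2) shows that $\pi_Y$ has density $\partial_1\partial_2K_Y$. In particular, it is the Lebesgue measure for the linear kernel.

Write $z=x_{-i}$, $\omega=(s,t)$ and $\omega'=(s',t')$. Put $\Pi=\pi\otimes\pi_Y$ and
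$$c_\omega(z)=\operatorname{Cov}\big(\mathbf 1_{X_i\le s},\,\mathbf 1_{g(X_i,z)\le t}\big),\qquad\bar c_\omega=\int c_\omega(z)\,\mathrm dz.$$
Inserting the representations of $k$ and $K_Y$ in (5.1) gives
$$H_i=\int\bar c_\omega\,\bar c_{\omega'}\,\mathrm d\Pi,\qquad H_i^{\rm tot}=\int\mathcal E_{d-1}(c_\omega,c_{\omega'})\,\mathrm d\Pi.\tag{5.2}$$
If $g$ is monotone in $x_i$, all the $c_\omega$ have the same sign. After a global change of sign, which leaves (5.2) unchanged, one has $0\le c_\omega\le1/4$.

### 5.2. Comparison of first-order and total-order indices

**Theorem 5.1.** *In the setting of Section 5.1, the following statements hold.*

*(a) If $g$ is monotone in $x_i$, then $H_i^{\rm tot}\le C\Lambda(H_i)$. In particular, when $H_i>0$,*
$$\boxed{\frac{T_i}{S_i}\le C\,\Big(H_i\log\frac1{H_i}\Big)^{-1/q}.}$$
*For a Sobolev or linear output kernel, one also has $T_i/S_i\le(16H_i)^{-1/q}$.*

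*(b) For every sufficiently small $h>0$, there are a dimension $d$ and a simulator, nondecreasing in all its inputs, such that*
$$\frac h2\le H_i\le h\qquad\text{and}\qquad\frac{T_i}{S_i}\ge c\,\Big(h\log\frac1h\Big)^{-1/q}.$$

*Proof.* (a) Suppose first that $K_Y$ is a Sobolev or linear kernel, so that $\Pi$ is a probability measure. By (5.2), (4.1) and Jensen's inequality,
$$H_i^{\rm tot}\le C\int\Lambda(\bar c_\omega\bar c_{\omega'})\,\mathrm d\Pi\le C\Lambda(H_i).$$
Since $0\le4c_\omega\le1$, (3.2) gives $16\,\mathcal E_{d-1}(c_\omega,c_{\omega'})\le(16\,\bar c_\omega\bar c_{\omega'})^{1/p}$. Jensen's inequality then yields $16H_i^{\rm tot}\le(16H_i)^{1/p}$, which is the explicit bound.

Now let $K_Y$ be Gaussian, and use the subscript "lin" for the linear output kernel. The integrands in (5.2) are nonnegative and $\partial_1\partial_2K_Y$ is bounded, so $H_i^{\rm tot}\le CH_{i,\rm lin}^{\rm tot}$. The function $v=K_Y(\cdot,2)$ satisfies $v\otimes v\preceq K_Y$ and $v'\ge c$ on $[0,1]$. Formula (5.2) for the kernel $v\otimes v$ therefore gives $H_i\ge c^2H_{i,\rm lin}$. The result follows from the linear case, because $\Lambda$ is increasing and $\Lambda(h)/h$ is decreasing.

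(b) Take $g(x)=\mathbf 1_{x_i>1/2}\,\mathbf 1_A(z)$. For a binary output, $K_Y(y,y')$ may be replaced in (5.1) by $\gamma yy'$, where
$$\gamma=K_Y(1,1)-2K_Y(0,1)+K_Y(0,0)>0.$$
Hence $H_i=c_0|A|^2$ and $H_i^{\rm tot}=c_0\,\mathcal E_{d-1}(\mathbf 1_A,\mathbf 1_A)$, with $c_0=\gamma\iint_{[1/2,1]^2}k\ge\gamma/64$. Take $A$ from Theorem 4.2, with $c_0m^2=3h/4$ and $d$ large. $\square$

**Remark 5.2.** Suppose that $K^1$ is used for the inputs and for a uniformly distributed output. Then the $R^2$-HSIC index equals $90H_i$, and $1/q\approx0.092$. If this index is at least $0.01$ and $g$ is monotone in $x_i$, then $T_i\le1.8\,S_i$, whatever the number of inputs.

By comparison, the simulator in the proof of (b) has first-order variance $V_i=|A|^2/4$ and total-order variance $|A|/4$. The ratio of its Sobol' indices is $(4V_i)^{-1/2}$.

### 5.3. Two complements

The first complement bounds the share left to all interactions together. Its proof uses a martingale decomposition in the manner of [7].

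**Proposition 5.3.** *Let $K_Y$ be a Sobolev or linear kernel, let $g$ be monotone in each input, and suppose that $W=\sum_iH_i>0$. Then*
$$\sum_iS_i\ge(16W)^{2/q}.$$
*No dimension-free bound $\sum_iS_i\ge cW^\kappa$ with $\kappa<2/q$ holds on this class.*

*Proof.* Let $c^i_\omega(x_{<i})$ be the function $c_\omega$ of the $i$-th input, averaged over $x_{>i}$. Telescoping $K_d-1$ gives
$$\mathrm{HSIC}(\boldsymbol X,Y)=\sum_i\int\mathcal E_{i-1}(c^i_\omega,c^i_{\omega'})\,\mathrm d\Pi.$$
Let $\Delta_i$ be the martingale increments of $\epsilon_t(Y)$ along $X_1,\dots,X_d$. Up to sign, $c^i_\omega=\mathbb E[\epsilon_s(X_i)\Delta_i\mid X_{<i}]$. Hence $\sum_i\|c_\omega^i\|_2^2\le\frac14\sum_i\|\Delta_i\|_2^2\le\frac1{16}$.

With $\theta=1-2/q$, one has $\|\cdot\|_p\le\|\cdot\|_1^\theta\|\cdot\|_2^{1-\theta}$. Inequality (3.2) and Hölder's inequality give $\mathrm{HSIC}(\boldsymbol X,Y)\le W^\theta16^{\theta-1}$, which is the stated bound.

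For optimality, use Theorem 4.2 to choose increasing sets $A$ with $|A|=m\to0$ and $\mathcal E(\mathbf 1_A,\mathbf 1_A)\ge m^{2/p+o(1)}$. Put
$$F_j(x_j)=\int_Ak(x_j,x_j')\,\mathrm dx',\qquad W_A=\sum_j\|F_j\|_{\mathcal H}^2=\int_A\sum_jF_j.$$
The $F_j$ are independent and centered, and $\sum_j\|F_j\|_\infty^2\le W_A$. Hoeffding's and Hölder's inequalities give $W_A\le C_nm^{1-1/n}\sqrt{W_A}$ for every $n\ge2$. Thus $W_A\le m^{2-o(1)}$.

Let $Y$ be the maximum of $N=\lfloor1/m\rfloor$ copies of $\mathbf 1_A$ on disjoint blocks of inputs. Then $W\le\gamma NW_A\le m^{1-o(1)}$, whereas
$$\mathrm{HSIC}(\boldsymbol X,Y)\ge\gamma N(1-m)^{2N-2}\big(\mathcal E(\mathbf 1_A,\mathbf 1_A)-m^2\big)\ge m^{\theta+o(1)}.$$
This excludes every exponent $\kappa<1-\theta$. $\square$

Monotonicity cannot be dropped from Theorem 5.1: the indicator of $\{(x_1-\frac12)(x_2-\frac12)>0\}$ has $H_1=0<H_1^{\rm tot}$. The second complement is a substitute for general simulators. Let $\mu_i=\mathbb E|g(X_i,\boldsymbol X_{-i})-g(X_i',\boldsymbol X_{-i})|$, where $X_i'$ is an independent copy of $X_i$.

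**Proposition 5.4.** *Let $K_Y$ be linear, Gaussian, or Sobolev of order at least $2$. For every measurable $g$ with values in $[0,1]$, one has $H_i^{\rm tot}\le C\Lambda(\mu_i^2)$. This order is optimal as $\mu_i\to0$.*

*Proof.* Put $\nu(z)=\mathbb E|g(X_i,z)-g(X_i',z)|$. Writing the covariance with two independent copies gives $\int|c_{(s,t)}(z)|\,\mathrm dt\le\nu(z)$. Since $\pi_Y$ has a bounded density, (5.2) yields $H_i^{\rm tot}\le C\,\mathcal E_{d-1}(\nu,\nu)$, and (4.1) applies. The example in Theorem 5.1(b) has $\mu_i=|A|/2$, which proves optimality. $\square$

## 6. Conclusion

The leading Mercer eigenvalue of a Sobolev kernel determines its dimension-free integrability, the worst-case tails of its unit ball, and the worst-case gap between HSIC-ANOVA indices.

For a bounded monotone simulator, the ratio $T_i/S_i$ can be arbitrarily large, but only when $H_i$ is very small, because the exponent $1/q$ is below $0.1$ at every order. The two indices are therefore comparable for every input with a non-negligible first-order HSIC. The best constants in Theorems 4.2 and 5.1 have not been determined, nor has the logarithmic factor in Proposition 5.3.

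## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Write $f=1+o+e$, where $o=\beta\phi+o^\perp$ is odd and $e$ is even with zero mean. Thus $h=o^\perp+e$. The functions $1,\phi,o^\perp,e$ are orthogonal both in $\mathrm L^2$ and in $\mathcal H$. Put
$$\delta=\|f\|_{\mathcal H}^2-\|f\|_q^2,\qquad y=\|o\|_{\mathcal H}^2\le1,\qquad n=\|1+o\|_q\ge1,\qquad Q=q/2.$$

*The odd part.* Let $M=5$ if $r=1$ and $M=6$ otherwise, so that $2M<q\le2M+1$. Then $\binom q{2m}\le0$ for $m>M$. Since $\|o\|_\infty^2\le y/3<1$ and the odd moments of $o$ vanish, the binomial series gives
$$n^q\le1+\sum_{m=1}^M\binom Qm a_m,\qquad a_m=\Big(\prod_{j=1}^m\frac{q-2j+1}{2j-1}\Big)\int o^{2m}.$$
By Lemma 2.1(c), $a_1\le y-\frac12\|o^\perp\|_{\mathcal H}^2$. By Lemma 2.1(d),
$$a_2\le\frac{10\cdot8}3\cdot\frac{y^2}{48}=\frac59y^2\quad(r=1),\qquad a_2\le\frac{12\cdot10}3\Big(\frac{13}{48}\Big)^2\frac{y^2}5=\frac{169}{288}y^2\quad(r\ge2).$$
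For $3\le m\le M$, one has $a_m\le\frac85\cdot\frac y3\,a_{m-1}$. Hence $a_m\le\frac35y^m$ for $2\le m\le M$.

As $Q>M$, Taylor's formula gives $\sum_{m=0}^M\binom Qmy^m\le(1+y)^Q$. Therefore
$$(1+y)^Q-n^q\ge\tfrac25\big[(1+y)^Q-1-Qy\big]+\tfrac Q2\|o^\perp\|_{\mathcal H}^2.$$
Put $\zeta=(1+y)^{Q/2}$ and $v=\sqrt{1+y}\,(1-1/\zeta)$. Since $\zeta\ge1+Qy/2$, the bracket is at least $(\zeta-1)^2$. By convexity, the left-hand side is at most $Q(1+y)^{Q-1}(1+y-n^2)$. Using $Q\le13/2$ and $y\le1$, we obtain
$$1+y-n^2\ge\tfrac4{65}v^2+2^{-7}\|o^\perp\|_{\mathcal H}^2.\tag{A.1}$$

*The even part.* By Hölder's inequality, the second derivative of $t\mapsto\|1+o+te\|_q^2$ is at most $2(q-1)\|e\|_q^2$. Thus
$$\|f\|_q^2\le n^2+2n^{2-q}\int(1+o)^{q-1}e+12\|e\|_\infty^2.$$
The even part $\Psi$ of $(1+o)^{q-1}$ satisfies $\Psi\ge1$ by convexity, and $\int\Psi\le n^{q-1}$. As $e$ is even with zero mean,
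$$\int(1+o)^{q-1}e=\int(\Psi-1)e\le\|e\|_\infty(n^{q-1}-1).$$
By (A.1), $n\le\sqrt{1+y}$ and $n^{q-1}\le\zeta^2$. Hence
$$n^{2-q}(n^{q-1}-1)\le\sqrt{1+y}\,(1-\zeta^{-2})\le2v.$$
Now use $4v\|e\|_\infty\le v^2/20+80\|e\|_\infty^2$ and $\frac4{65}-\frac1{20}>\frac1{100}$. This gives
$$\delta\ge\frac{v^2}{100}+2^{-7}\|o^\perp\|_{\mathcal H}^2+\|e\|_{\mathcal H}^2-92\|e\|_\infty^2.\tag{A.2}$$
Moreover, $v\ge y/(1+y)\ge\beta^2/2$. If $r\ge2$, then $\|e\|_\infty^2\le\|e\|_{\mathcal H}^2/120$, and the proposition follows.

*The case $r=1$.* Here the last two terms of (A.2) sum to at least $-7\|e\|_{\mathcal H}^2$. Write $f=1+\sum_{j\ge1}f_j\sqrt2\cos(j\pi x)$, viewed as a function on the circle $\mathbb R/2\mathbb Z$. The sharp Sobolev inequality of Lieb and Beckner [1, 11] states that, for conjugate exponents $p<2<q$ and the normalized measure,
$$\|f\|_q^2\le1+\sum_{j\ge1}\gamma_jf_j^2,\qquad\gamma_j=\prod_{l=0}^{j-1}\frac{l+1/p}{l+1/q}.$$
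The first factor in $\gamma_j$ is $q-1=\pi^2$, and the others are at most $(l+1)/l$. Hence $\gamma_j\le j\pi^2$. Since $\|f\|_{\mathcal H}^2=1+\sum_jj^2\pi^2f_j^2$, we get $\delta\ge\frac12\|e\|_{\mathcal H}^2$. Adding $15$ times this inequality to (A.2) completes the proof. $\square$

### A.2. Proof of Proposition 4.1

We first show that $(ss')^{1/p}$ satisfies (3.1) with a remainder. We then show that this remainder absorbs suitable perturbations, and finally construct one.

#### A.2.1. A remainder term for two densities

For probability densities $a,b$ on $[0,1]$, put
$$\tau=\tfrac12\langle a+b,\phi\rangle,\quad\tilde a=a-1-\tau\phi,\quad\tilde b=b-1-\tau\phi,\quad\eta^2=\|\tilde a\|_2^2+\|\tilde b\|_2^2.$$
Note that $\langle\tilde a+\tilde b,\phi\rangle=0$.

**Lemma A.1.** *If $a$ and $b$ take their values in $[1/L,L]$, then*
$$\Delta:=1-\mathcal E_1(a^{1/p},b^{1/p})\ge c_L(\tau^4+\eta^2).$$

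*Proof.* Constants may depend on $L$. By (3.2), $0\le\Delta\le1$. Put
$$\rho=\tfrac12(a^{1/p}+b^{1/p}),\qquad f=\frac{T\rho}{\int\rho}=1+\beta\phi+h,\qquad w=\frac{f^q}{\int f^q}.$$
Then $2/3\le f\le4/3$ and $\|f-1\|_{\mathcal H}^2\le1/3$. Positive definiteness gives $\mathcal E_1(\rho,\rho)\ge1-\Delta$, so
$$\sqrt{1-\Delta}\le\mathcal E_1(\rho,\rho)^{1/2}=\frac{\|f\|_q}{\|f\|_{\mathcal H}}\cdot\int\rho\,w^{1/q}.$$
Both factors are at most $1$, by Proposition 3.1 and Hölder's inequality. Each is therefore at least $\sqrt{1-\Delta}$.

For the first factor, Proposition 3.1 yields $\beta^4+\|h\|_\infty^2\le C\Delta$. For the second, use
$$s^{1/p}t^{1/q}\le s/p+t/q-c(s-t)^2,$$
which holds on compact subsets of $(0,\infty)^2$. It yields $\|a-w\|_2^2+\|b-w\|_2^2\le C\Delta$.

Since $w=1+q\beta\phi+O(\beta^2+\|h\|_\infty)$ uniformly,
$$\eta^2+2(\tau-q\beta)^2=\|a-1-q\beta\phi\|_2^2+\|b-1-q\beta\phi\|_2^2\le C\Delta.$$
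Together with $\beta^4\le C\Delta$ and $\Delta\le1$, this proves the lemma. $\square$

#### A.2.2. A perturbation lemma

For $\psi\in\mathrm C^4(\mathbb R^2)$, define
$$J(s,s')=(ss')^{1/p}e^{-\psi(u,v)},\qquad u=-\log s,\quad v=-\log s',$$
with $J=0$ when $ss'=0$. With $\alpha=1/p+\psi_u$ and $\alpha'=1/p+\psi_v$, one has
$$sJ_1=\alpha J,\qquad s^2J_{11}=-\big(\alpha(1-\alpha)+\psi_{uu}\big)J,\qquad ss'J_{12}=(\alpha\alpha'-\psi_{uv})J,\tag{A.3}$$
and symmetric formulas hold for $J_2$ and $J_{22}$.

**Lemma A.2.** *There is $\varepsilon>0$ with the following property. Suppose that all derivatives of $\psi$ of orders $1$ to $4$ are bounded by $\varepsilon$, and that*
$$J_{11}J_{22}\ge\lambda^2J_{12}^2\tag{A.4}$$
*at a point $(s_0,s_0')\in(0,\infty)^2$. Then (3.1) holds for $d=1$ and all bounded $a,b\ge0$ with means $s_0,s_0'$.*

*Proof.* After translating $\psi$ and subtracting a constant, we may assume that $s_0=s_0'=1$ and $J(1,1)=1$.

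*Reduction to a compact range.* For small $\varepsilon$, (A.3) gives $J_1>0$ and $sJ_{11}/J_1\le-1/(2q)$ on $(0,\infty)^2$. Fix $b$ and put
$$G(x,s)=\int K(x,x')\,J(s,b(x'))\,\mathrm dx'.$$
The function $s^{1/(2q)}\partial_sG$ is positive and nonincreasing in $s$. Thus $\partial_sG$ decreases from $+\infty$ to $0$, and the equation $\partial_sG(x,a_\mu(x))=\mu$ defines a function $a_\mu(x)$ which is continuous in $(\mu,x)$. Choose $\mu>0$ such that $\int a_\mu=1$.

By concavity, $G(x,a)\le G(x,a_\mu)+\mu(a-a_\mu)$. Replacing $a$ by $a_\mu$ therefore does not decrease the left-hand side of (3.1). Lemma 2.1(a) gives $\partial_sG(x_1,s)\le2\,\partial_sG(x_2,s)$ for all $x_1,x_2$, whence $\max a_\mu\le4^q\min a_\mu$. After repeating this step for $b$, we may assume that $a$ and $b$ take their values in $[4^{-q},4^q]$.

*Balancing the Hessian.* Put $\kappa=\sqrt{J_{11}(1,1)/J_{22}(1,1)}=1+O(\varepsilon)$ and
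$$F(s,s')=J\big(s,1+\kappa(s'-1)\big).$$
Replace $J$ by $F$ and $b$ by $1+(b-1)/\kappa$. This leaves the integral unchanged. For small $\varepsilon$, both densities now take their values in $[1/L,L]$, where $L=2\cdot4^q$.

The function $P=F-(ss')^{1/p}$ has $\mathrm C^4$-norm $O(\varepsilon)$ on $[1/L,L]^2$. At $(1,1)$, one has $F_{11}=F_{22}<0$, and (A.4) gives $F_{11}+\lambda F_{12}\le0$. The same combination vanishes for $(ss')^{1/p}$. Hence, at $(1,1)$,
$$P=0,\qquad P_{11}=P_{22},\qquad P_{11}+\lambda P_{12}\le0.$$

*Taylor expansion.* Expand $P(a(x),b(x'))$ at $(1,1)$ and integrate against $K$.

- The linear terms vanish, because $K$ has uniform marginals.
- Since $T\phi=\lambda\phi$ and $\langle\tilde a+\tilde b,\phi\rangle=0$, the quadratic terms give
$$\tau^2(P_{11}+\lambda P_{12})+\tfrac12P_{11}\eta^2+P_{12}\,\mathcal E_1(\tilde a,\tilde b)\le C\varepsilon\eta^2.$$
- In the cubic terms, the coefficient of $\tau^3$ vanishes, because $\phi$ is odd and $K$ is invariant under reflection. As $\tau,\tilde a,\tilde b$ are bounded, the rest is $O(\varepsilon)(\tau^2\eta+\eta^2)$.
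- The remainder is $O(\varepsilon)(\tau^4+\eta^2)$.

With Lemma A.1, the integral is at most $1-(c_L-C\varepsilon)(\tau^4+\eta^2)$. This is at most $1$ when $\varepsilon$ is small. $\square$

#### A.2.3. Construction of the perturbation

Let $t_0$ be large. For $u,v\ge-1$, put
$$\sigma=u+v,\qquad D=u-v,\qquad t=t_0+(1-\lambda)\sigma,\qquad R=\sqrt{1+D^2t^{-3/2}},$$
and define
$$\psi=\frac2q\,\chi,\qquad\chi(t,D)=\frac12\log t+\frac5{\sqrt t}+\frac{\sqrt t}2(R-1).$$
All implicit constants below are independent of $t_0$.

*Size of the derivatives.* On this domain, $|D|\le2t$, so $R\le3t^{1/4}$. Differentiation gives
$$\partial_t^i\partial_D^j\big[\sqrt t\,(R-1)\big]=O\big(t^{1/2-i-3j/4}R^{1-j}\big).$$
All derivatives of $\psi$ of orders $1$ to $4$ are therefore $O(t_0^{-1/4})$.

Fix a smooth map $\mathbb R\to[-1,\infty)$ which is the identity on $[-1/2,\infty)$ and is constant near $-\infty$. Composing each variable with this map gives a function on $\mathbb R^2$ with the same derivative bounds, up to a constant. It agrees with $\psi$ near the quadrant $u,v\ge0$. To apply Lemma A.2, it remains to check (A.4) on that quadrant.

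*Expansion of the Hessian condition.* By (A.3), condition (A.4) reads $\Phi\ge0$, where
$$\Phi=\log\Big(\frac{1-\alpha}\alpha+\frac{\psi_{uu}}{\alpha^2}\Big)+\log\Big(\frac{1-\alpha'}{\alpha'}+\frac{\psi_{vv}}{\alpha'^2}\Big)-2\log\Big(1-\frac{\psi_{uv}}{\alpha\alpha'}\Big)-2\log\lambda.$$
Here $\partial_u=\partial_\sigma+\partial_D$ and $\partial_v=\partial_\sigma-\partial_D$. Thus $\Phi$ is an analytic function of $(\psi_\sigma,\psi_D,\psi_{\sigma\sigma},\psi_{\sigma D},\psi_{DD})$ near the origin. It vanishes at the origin, and is unchanged when $\psi_D$ and $\psi_{\sigma D}$ both change sign.

At $\alpha=1/p$, the first two derivatives of $\log\frac{1-\alpha}\alpha$ are $-p^2/\lambda$ and $-(1-\lambda)p^3/\lambda^2$. Taylor's formula gives
$$\begin{aligned}\frac\lambda{2p^2}\Phi&=-\psi_\sigma+(1-\lambda)\Big(\psi_{DD}-\frac q2\psi_D^2\Big)+O(\mathcal R)\\&=\frac{2(1-\lambda)}q\big(-\chi_t+\chi_{DD}-\chi_D^2\big)+O(\mathcal R),\end{aligned}\tag{A.5}$$
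where
$$\mathcal R=|\chi_{tt}|+\chi_t^2+\chi_{DD}^2+\chi_D^4+|\chi_D\chi_{tD}|+\chi_{tD}^2.$$

*The main term.* One computes
$$\chi_t=\frac1{2t}-\frac5{2t^{3/2}}+\frac{R-1}{4\sqrt t}-\frac{3(R^2-1)}{8R\sqrt t},\qquad\chi_D=\frac D{2tR},\qquad\chi_{DD}=\frac1{2tR^3}.$$
With $\xi=1-1/R\in[0,1)$, it follows that
$$-\chi_t+\chi_{DD}-\chi_D^2=\frac{(R+2)\xi^2}{8\sqrt t}-\frac{1-R^{-3}}{2t}+\frac5{2t^{3/2}}.$$
Moreover,
$$\frac{1-R^{-3}}{2t}\le\frac{3\xi}{2t}\le\frac{\xi^2}{4\sqrt t}+\frac9{4t^{3/2}}.$$
Hence $-\chi_t+\chi_{DD}-\chi_D^2\ge\mathcal M/8$, where $\mathcal M=R\xi^2t^{-1/2}+t^{-3/2}$.

*The error term.* The same formulas give
$$\chi_t=O(t^{-1}+R\xi t^{-1/2}),\qquad\chi_{tt}=O(t^{-2}+R\xi t^{-3/2}),$$
$$\chi_D^2\le\xi t^{-1/2},\qquad0\le\chi_{DD}\le t^{-1},\qquad\chi_{tD}=O(|\chi_D|/t).$$
Since $R\le3t^{1/4}$ and $\xi/t\le\mathcal M$, these bounds imply $\mathcal R=O(t^{-1/4}\mathcal M)$. By (A.5), $\Phi\ge0$ for all $u,v\ge0$ once $t_0$ is large enough.

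Fix such a $t_0$, large enough for the derivative bounds of Lemma A.2 as well. That lemma gives (3.1) for $d=1$ and all $a,b$ with values in $[0,1]$, the case of a zero mean being trivial. Hence (3.1) holds for every $d$. Finally, $J(1,1)>0$, and $\chi\ge\frac12\log t$ yields
$$J(s,s')\le(ss')^{1/p}\Big(t_0+(1-\lambda)\log\frac1{ss'}\Big)^{-1/q}\le C\,\Lambda(ss').\qquad\square$$
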